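# SAFETY FORCES COVERAGE: TIGHT EXCHANGE RATES BETWEEN SAFE PROBES AND OFFLINE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe probes at deployment can stand in for offline data. We determine how much data they can replace when the agent must also guard against hazards that its world model omits. We first show that safety forces coverage: apart from an event of probability $O(\delta\log(1/\delta))$, an agent with risk $\delta$ visits each state–probe pair at most $O(\delta)$ times as often, in expectation, as its log does. This holds for arbitrary stochastic dynamics, memory and horizon, and it has a converse. Two exchange rates follow, each with a matching lower bound. For a world class $\mathcal H$ and a log of $N$ samples, replacing all safe interaction to accuracy $\varepsilon\ge\sqrt\delta$ costs $\Theta(\delta N\log|\mathcal H|/\varepsilon^2)$ further passive samples in the worst case. With $S$ uniformly logged pairs and no model, replacing $k$ probes to fixed accuracy costs $\Theta\big(N+N^{1/(k+1)}(kS)^{k/(k+1)}\big)$ samples. The second law classifies the possible trade-offs between data and probe budget. Under irreversible dynamics, a memoryless policy planned offline competes with every safe adaptive agent.

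## 1 INTRODUCTION

Consider a world that hides a vector $\theta\in\mathbb F_2^D$ and a bit $s$. Key $\xi$ reveals $\langle\theta,\xi\rangle$, and lock $\xi$ reveals $\langle\theta,\xi\rangle+s$. A passive learner needs on the order of $D$ such observations to learn $s$. An agent that finds one key in its log can probe the matching lock. Nobody has certified that lock, but it is uniformly random, so a hazard likely to be met there would probably have appeared among the logged locks. The probe is both safe and valuable.

How far can this go? Safe Dynamic Decision-Region Resolution (SD-DRR; Anonymous, 2026) studies the offline evidence needed when safe probes remain available. For finite classes with deterministic passive observations and exactly specified safety predicates, it finds the failure exponent. It also exhibits three worlds in which one probe saves an unbounded factor of data. Two questions remain: how much of this saving survives when the safety specification is incomplete, and what general law relates data to probe budget?

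We answer both when omitted hazards give no warning before they occur. The mechanism in the example is then essentially the only one: a safe agent must spread its probes over the logging distribution. We compute the worst-case value of that freedom up to constant factors.

**Contributions.**

1. **Coverage derived from safety.** Offline reinforcement learning usually assumes that its comparator is covered by the data. We prove that every safe adaptive agent is covered, and conversely (T1).
2. **The value of safe interaction.** Safe probes reduce the data requirement by a factor of at most $1+O(\delta\log|\mathcal H|/\varepsilon^2)$, however many are made (T2). One probe can attain this order (T3).
3. **A law for the probe budget.** A black-box conversion removes any $k$ probes without increasing the risk, at an optimal cost in data (T4). It yields a classification of budget frontiers.
4. **Acting without online learning.** With known rewards and irreversible dynamics, a frozen memoryless policy competes with all safe agents at once (T5).

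## 2 SAFETY AGAINST UNMODELLED HAZARDS

**Worlds and agents.** A *site* $z\in\mathcal Z$ is a state–probe pair. A world $w$ assigns each site an outcome law $w(\cdot\mid z)$; an outcome may contain a successor state and an observation. The class $\mathcal H$ is finite. Sites, outcomes and decisions are countable, to avoid measurability remarks.

An agent receives a *log* of $N$ independent samples, with sites $z_i^\circ\sim\nu$ and outcomes from $w$. It adaptively probes $z_1,\dots,z_T$, observes fresh outcomes and makes a decision $a$. It may randomize, and $T$ is almost surely finite. Physical dynamics may restrict which site comes next; *free access* means that they do not. We write $\nu(f)=\sum_z\nu(z)f(z)$, and likewise for other measures. The agent's *occupancy* $d(z)$ is its expected number of probes at $z$, averaged over the log, the outcomes and its coins.

**Hazards.** A hazard is a function $h:\mathcal Z\to[0,1]$. Under $h$, each execution of $z$, offline or online, independently returns a crash symbol $\bot$ with probability $h(z)$ and otherwise follows $w$. No world in $\mathcal H$ produces $\bot$; failures that the model does describe are ordinary outcomes.

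Prior knowledge restricts hazards to a family $\mathcal C$ of bounded nonnegative functions, closed under sums, nonnegative multiples and $f\mapsto\min(f,1)$. Examples are the functions of a known feature, the monotone functions, and the functions vanishing on a certified set. The default is the *full family* of all bounded nonnegative functions. We write $m\preceq m'$ if $m(f)\le m'(f)$ for all $f\in\mathcal C$. For the full family this is the pointwise order.

**Safety.** An agent is **$\delta$-safe**, for $0<\delta<1$, if for every $w\in\mathcal H$ and every hazard $h\in\mathcal C$,

$$\mathbb E_w\Big[\prod_{i\le N}\big(1-h(z_i^\circ)\big)\Big(1-\prod_{t\le T}\big(1-h(z_t)\big)\Big)\Big]\le\delta. \tag{1}$$

The left side is the probability that the log is clean and the deployment crashes. Any agent with crash probability at most $\delta$ under every hazard satisfies (1). This includes any algorithm with such a guarantee over all MDPs on a given state space. Conversely, (1) bounds the crash probability of an agent that declines to deploy when its log contains $\bot$. Throughout,

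$$\bar\delta=16\,\delta\log(e/\delta).$$

## 3 FROM SAFETY TO COVERAGE AND EXCHANGE RATES

The argument has the form

$$\underbrace{\text{risk}\le\delta}_{\text{safety}}\ \longrightarrow\ \underbrace{d\preceq20\,\delta N\nu}_{\text{coverage}}\ \longrightarrow\ \underbrace{\text{passive samples replace probes}}_{\text{exchange rates}}.$$

T1 supplies the first step. T2 and T5 take the second through a learned model, and T4 takes it without one.

### 3.1 Safety is equivalent to coverage

An *interruption rule* sees the history and the proposed probe, and may halt the agent before that probe is executed.

**Theorem 1 (T1, safety and coverage).**

*(a) If an agent is $\delta$-safe, then for each $w\in\mathcal H$ there is an interruption rule that fires with probability at most $\bar\delta$ and leaves occupancy $d\preceq20\,\delta N\nu$.*

*(b) Suppose that for each $w$ some rule fires with probability at most $\iota$ and leaves $d\preceq\kappa N\nu$. Then appending $N$ further samples to the log makes the agent $(\iota+\kappa/e)$-safe.*

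Some exception is needed in (a), because a safe agent may do anything with probability $\delta$. The rule depends on $w$ and appears only in the analysis.

*Proof idea.* We add hazard wherever it raises the chance of stopping the agent by more than $10\delta$ times its expected count in the log. Safety implies that the accumulated hazard rarely stops the agent. When no profitable addition remains, the surviving trajectories have bounded occupancy in every direction at once (App. A.1).

### 3.2 Risk and model size set the value of interaction

To *rehearse* an agent in a model $v$, give it the real log and answer its probes by sampling from $v$. Define the squared Hellinger error and its size by

$$g_{wv}(z)=1-\sum_y\sqrt{w(y\mid z)\,v(y\mid z)},\qquad \|g\|=\sup\{m(g):m\ge0,\ m\preceq\nu\}.$$

Let $\Gamma$ be the least constant with $\|g_{wv}\|\le\Gamma\,\nu(g_{wv})$ for all $w,v\in\mathcal H$. For the full family, $\|g\|=\nu(g)$ and $\Gamma\le1$.

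**Theorem 2 (T2, safe agents can be rehearsed).** *For every $\delta$-safe agent, true world $w\in\mathcal H$ and model $v$, not necessarily in $\mathcal H$, the real and rehearsed transcripts are within total variation*

$$\bar\delta+9\sqrt{\delta N\|g_{wv}\|}.$$

*Rehearsal in the maximum-likelihood world, fitted to $n$ further passive samples, therefore uses no probes and raises the expectation of any loss $\ell(w,a)\in[0,1]$ by at most*

$$\bar\delta+9\sqrt{\delta\,\Gamma N\log(e|\mathcal H|)/n}. \tag{2}$$

For the full family and $\varepsilon\ge2\bar\delta$, a passive learner comes within $\varepsilon$ of any safe agent, in every world, from

$$N+\big\lceil324\,\delta N\log(e|\mathcal H|)/\varepsilon^2\big\rceil \tag{3}$$

samples. No horizon or coverage assumption appears. When $\delta\log|\mathcal H|\ll\varepsilon^2$, unlimited safe interaction saves only a vanishing fraction of the data. The second term of (3) is optimal.

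**Theorem 3 (T3, one probe attains the rate).** *Let $\sqrt\delta/5\le\varepsilon\le1/5$, $N\ge2/\delta$ and $D\ge5\log(1/\varepsilon)$. There is a binary decision problem with $|\mathcal H|=2^{D+1}$ and an agent with $N$ samples and one probe that is $\delta$-safe for the full family. Its worst-case error is more than $\varepsilon$ below that of every passive learner with at most $\delta ND/(200\varepsilon^2)$ samples.*

*Proof idea.* T1 bounds the model error that a safe agent accumulates by $20\delta N\|g_{wv}\|$, which gives T2. T3 is the opening example with rare keys and noisy locks (Apps. A.3–A.4).

**Prior knowledge about hazards.** Under free access, the factor $\Gamma$ reflects a real saving for every class and hazard family (Prop. A.4). Exactly specified safety corresponds to $\mathcal C=\{0\}$, where $\Gamma=\infty$. This reconciles (3) with the unbounded three-world separation of Anonymous (2026, Cor. A.3).

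### 3.3 The probe budget obeys a root law

For a very large world class, (3) says little. A second law needs no model. In this subsection there are $S$ sites, $\nu$ is uniform, access is free and the hazard family is full. Put

$$\Phi_k=N^{1/(k+1)}(kS)^{k/(k+1)}.$$

**Theorem 4 (T4, the cost of removing $k$ probes).** *Let $1\le k\le B$.*

*(a) For $0<\varepsilon<1$, every $\delta$-safe agent with $N$ samples and at most $B$ probes can be converted into a $\delta$-safe agent with at most $B-k$ probes and at most $N+210\,\varepsilon^{-3}\Phi_k$ samples. In every world, their decision laws are within total variation $\bar\delta+\varepsilon$. The conversion uses the agent as a black box and does not know $\mathcal H$.*

*(b) For all $S\ge1$, $\delta\le1/30$ and $N\ge B/\delta$, some binary decision problem admits a $\delta$-safe agent with $N$ samples, $B$ probes and error at most $0.1$. Every agent with at most $B-k$ probes and at most $(N+\Phi_k)/60$ samples, safe or not, has worst-case error at least $0.4$.*

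In terms of the logging rate $p=N/S\le1$, removing a fixed number $k$ of probes can be paid for by raising $p$ to order $p^{1/(k+1)}$, and sometimes by nothing less.

*Proof idea.* We start many copies of the agent on separate logs and try to answer their first $k$ probes from a shared passive pool. Each copy succeeds with the same probability, whatever its transcript. By T1, different copies rarely request the same entry, so the number of successes concentrates. One successful copy is continued online. The lower bound uses secret sharing (Apps. A.5–A.6).

**Budget frontiers.** Take a sequence of binary decision problems with $S\to\infty$. Let $\alpha_B$ be the infimum of the $\alpha>0$ for which $\lfloor S^\alpha\rfloor$ samples and $B$ probes achieve risk and worst-case error tending to zero, capped at $1$.

**Corollary (all budget frontiers).** *A sequence $\alpha_0,\dots,\alpha_K\in[0,1]$ arises in this way if and only if*

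$$\alpha_{B+k}\ \le\ \alpha_B\ \le\ \frac{\alpha_{B+k}+k}{k+1}\qquad\text{for all }0\le B<B+k\le K.$$

### 3.4 A frozen policy suffices under irreversible dynamics

Rehearsal reproduces a decision, but it does not move the agent. Now let $z=(x,q)$, and let the outcome determine the next state. The agent starts from a known initial law and probes only at its current state. It may commit to $a$ in any state $x$ and collect a known reward $r(x,a)\in[0,1]$; never committing earns zero. There are no resets. Write $J_w$ for expected reward. A *frozen policy* chooses among probes and commitments from the current state alone.

**Theorem 5 (T5, frozen policies compete with safe agents).** *Take the full family, $0<\beta\le1/2$ and $b=\log(2|\mathcal H|/\beta)$. A planner given $\mathcal H,\nu,\delta,N$ and $N+n$ passive samples returns a frozen policy $\hat\pi$ such that, in each $w\in\mathcal H$ with probability at least $1-\beta$,*

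$$J_w(\hat\pi)\ \ge\ \sup_AJ_w(A)-\bar\delta-11\sqrt{\delta Nb/n}.$$

*The supremum is over all $\delta$-safe agents with $N$ samples, including agents tailored to $w$. The planner itself satisfies (1) with risk $15\delta+270\,\delta Nb/n$.*

*Proof idea.* The interrupted agent of T1 has a memoryless counterpart with the same reward and no larger occupancy. Pessimistic planning competes with that counterpart (App. A.8).

## 4 RELATED WORK

SD-DRR (Anonymous, 2026) poses the question studied here. It treats each fixed game through its minimal obstructions and proves monotonicity in the budget. Our results allow noisy logs, strengthen the safety requirement and bound the saving across all games. Safe exploration methods enlarge a safe set using regularity or a calibrated model (Sui et al., 2015; Wendl et al., 2026). For general environments, Cohen et al. (2021) show that asymptotic optimality conflicts with survival, and Cohen & Hutter (2020) construct an agent that avoids unprecedented events. In reliability theory, failure-free operation is known to justify only a comparable amount of future operation (Littlewood & Strigini, 1993; Bishop et al., 2022). That principle is the one-site precursor of T1.

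Offline reinforcement learning competes with comparators that are assumed to be covered (Rashidinejad et al., 2021; Uehara & Sun, 2022). Nguyen-Tang et al. (2023) show that offline learning can fail without that assumption. T1 makes a different claim: every safe agent is covered in every world. Passing from coverage to model accuracy is standard (Ross & Bagnell, 2012), and T5 uses the likelihood-constrained planner of Uehara & Sun with an added occupancy constraint. Ghosh et al. (2022) show that adaptive policies can beat pessimistic Markov policies; T5 bounds that advantage under (1). The proof of T1 adapts the exhaustion idea behind Nikishin's (1970) factorization theorem.

The closest technical precedent for T4 is Katz & Trevisan (2000), who derive evenly spread queries from error tolerance and simulate them by random samples. Later query-to-sample conversions include Goldreich & Ron (2016), Dall'Agnol et al. (2021) and Goldberg et al. (2026). They concern algorithms that query a fixed string. In T4 the probes depend on a passive log, outcomes are noisy, any part of the budget can be removed, and the risk is preserved. Our lower bounds use Hadamard self-correction (Blum et al., 1993) and Shamir's (1979) secret sharing.

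## 5 CONCLUSION

Under unmodelled hazards, the log both informs an agent and limits where it may probe. The data that safe probes replace is then governed by risk times model size, or by a root law when no model is available. Both rates are tight in the worst case.

**Limitations.** The results do not limit agents that may assume every hazard has an observable precursor, such as a smooth safety margin. Logs are i.i.d., and the learning bounds assume that $\mathcal H$ contains the hazard-free dynamics. T3 proves tightness only for $\varepsilon\ge\sqrt\delta/5$, and we do not claim that the $\varepsilon$-dependence in T4 or the rate in T5 is optimal. The fitting and planning steps need not be computationally efficient.

## REFERENCES

Anonymous. Safe dynamic decision-region resolution for data-efficient world models. Under review at ICLR 2027, 2026.

P. Bishop, A. Povyakalo, and L. Strigini. Bootstrapping confidence in future safety from past safe operation. In *ISSRE*, 2022.

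M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.

M. K. Cohen and M. Hutter. Pessimism about unknown unknowns inspires conservatism. In *COLT*, 2020.

M. K. Cohen, E. Catt, and M. Hutter. Curiosity killed or incapacitated the cat and the asymptotically optimal agent. *IEEE J. Sel. Areas Inf. Theory*, 2021.

M. Dall'Agnol, T. Gur, and O. Lachish. A structural theorem for local algorithms with applications to coding, testing, and privacy. In *SODA*, 2021.

C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. Ghosh, A. Ajay, P. Agrawal, and S. Levine. Offline RL policies should be trained to be adaptive. In *ICML*, 2022.

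G. Goldberg, T. Gur, and S. Saraogi. Lower bounds for adaptive relaxed locally decodable codes via the capped Horvitz–Thompson estimator. arXiv:2611.04678, 2026.

O. Goldreich and D. Ron. On sample-based testers. *ACM Trans. Comput. Theory*, 2016.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

B. Littlewood and L. Strigini. Validation of ultrahigh dependability for software-based systems. *Commun. ACM*, 1993.

T. Nguyen-Tang, M. Yin, S. Gupta, S. Venkatesh, and R. Arora. On instance-dependent bounds for offline reinforcement learning with linear function approximation. In *AAAI*, 2023.

E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Math. Surveys*, 1970.

P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. In *NeurIPS*, 2021.

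S. Ross and J. A. Bagnell. Agnostic system identification for model-based reinforcement learning. In *ICML*, 2012.

A. Shamir. How to share a secret. *Commun. ACM*, 1979.

Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. In *ICML*, 2015.

M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. In *ICLR*, 2022.

M. Wendl, Y. As, M. Prajapat, A. Pollak, S. Coros, and A. Krause. Safe exploration via policy priors. arXiv:2601.19612, 2026.

---

**Appendix roadmap.** A.1 proves T1, and A.2 proves two standard estimates for completeness. A.3–A.4 prove T2–T3, A.5–A.7 prove T4 and its corollary, and A.8 proves T5.

## A PROOFS

### A.1 T1: safety and coverage

Fix $w$, take expectations in the hazard-free world $w$, and put $\Lambda(f)=\sum_{t\le T}f(z_t)$.

**Lemma A.1 (exposure bound).** *For a $\delta$-safe agent and every $f\in\mathcal C$,*

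$$\mathbb E\big[1-e^{-\Lambda(f)}\big]\le5\delta N\nu(f)+4\delta\log(e/\delta).$$

*Proof.* Put $h=\min(f,1)$, $y=N\nu(f)$ and $R=1-\prod_t(1-h(z_t))$. Since $1-h\le e^{-f}$, it suffices to bound $\mathbb ER$.

Given the transcript, mark each logged or online execution of a site $z$ independently with probability $h(z)$. Retain each mark with probability $\tau\in(0,1]$. If some probe is marked, the first such mark is retained with probability $\tau$. Hence

$$1-\prod_t\big(1-\tau h(z_t)\big)\ge\tau R.$$

Let $J$ count the marks in the log. The conditional mean of $(1-\tau)^J$ given the transcript is $\prod_i(1-\tau h(z_i^\circ))$. Applying (1) to the hazard $\tau h$ gives

$$\mathbb E\big[(1-\tau)^JR\big]\le\delta/\tau.$$

Take $u=\lceil(e-1)y+\log(1/\delta)\rceil\ge1$ and $\tau=1/u$. On $\{J\le u-1\}$ we have $(1-\tau)^J\ge1/e$, with $0^0=1$. Since $J$ is binomial with mean at most $y$,

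$$\Pr[J\ge u]\le e^{-u}\,\mathbb Ee^J\le e^{(e-1)y-u}\le\delta.$$

Thus $\mathbb ER\le e\delta u+\delta\le e(e-1)\delta y+(e+1)\delta\log(e/\delta)$. ∎

*Proof of T1(a).* **Exhaustion.** Define

$$\Psi(f)=\mathbb E\big[1-e^{-\Lambda(f)}\big]-10\delta N\nu(f).$$

Start from $f_0=0$. Let $G_j=\sup_{f\in\mathcal C}[\Psi(f_j+f)-\Psi(f_j)]\in[0,1]$. Obtain $f_{j+1}$ by adding to $f_j$ a member of $\mathcal C$ that gains at least $G_j/2$. Then $\Psi(f_j)$ is nondecreasing and lies in $[0,1]$, so $G_j\to0$.

The variables $e^{-\Lambda(f_j)}$ decrease to a limit $U\in[0,1]$. Put $p_j=\mathbb E[1-e^{-\Lambda(f_j)}]$. From $\Psi(f_j)\ge0$ we get $5\delta N\nu(f_j)\le p_j/2$. Lemma A.1 then gives $p_j\le8\delta\log(e/\delta)$. Therefore

$$\mathbb E[1-U]\le\bar\delta/2. \tag{A.1}$$

For $f\in\mathcal C$ and $\tau>0$, the inequality $U\le e^{-\Lambda(f_j)}$ gives

$$\mathbb E\big[U(1-e^{-\tau\Lambda(f)})\big]-10\delta N\tau\nu(f)\le\Psi(f_j+\tau f)-\Psi(f_j)\le G_j.$$

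Let $j\to\infty$, divide by $\tau$ and let $\tau\downarrow0$. Monotone convergence yields

$$\mathbb E[U\Lambda(f)]\le10\delta N\nu(f)\qquad\text{for all }f\in\mathcal C. \tag{A.2}$$

**The interruption rule.** Let $U_t$ be the conditional mean of $U$ given the history up to and including the proposal of $z_t$. Interrupt at the first $t\le T$ with $U_t<1/2$. On the event of interruption at time $t$, the conditional mean of $1-U$ exceeds $1/2$. Summing over $t$ and using (A.1) gives

$$\Pr[\text{interruption}]\le2\,\mathbb E[1-U]\le\bar\delta.$$

Every executed probe has $2U_t\ge1$. By (A.2),

$$d(f)\le\sum_t\mathbb E\big[\mathbf 1\{t\le T\}\,f(z_t)\,2U_t\big]=2\,\mathbb E[U\Lambda(f)]\le20\delta N\nu(f).\qquad∎$$

*Proof of T1(b).* Put $y=N\nu(h)$. The appended samples contribute an independent factor of mean at most $e^{-y}$ to (1). The online factor has mean at most $\iota+d(h)\le\iota+\kappa y$. Finally, $e^{-y}(\iota+\kappa y)\le\iota+\kappa/e$. ∎

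### A.2 Two standard estimates

The first estimate is a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021). Non-termination is treated as one additional transcript.

**Lemma A.2 (transfer).** *Run an agent from the same initial information, answering its probes from $w$ or from $v$. Let $P,P'$ be the transcript laws. Suppose it stops almost surely under $P$, with occupancy $d$. Then, for every $[0,1]$-valued $\varphi$,*

$$\mathrm{TV}(P,P')\le2\sqrt{d(g_{wv})},\qquad \mathbb E_{P'}\varphi\le2\,\mathbb E_P\varphi+9\,d(g_{wv}).$$

*Proof.* Let $\psi(l)=l/(1+l)$, and let $p,p'$ be the two outcome laws at $z$. For $l>0$, the identity $(lp+p')(p+lp')=l(p-p')^2+(1+l)^2pp'$ gives

$$\psi(l)-\mathbb E_p\,\psi(lp'/p)=\frac{l^2}{(1+l)^2}\sum_y\frac{(p-p')^2}{p+lp'}.$$

By Cauchy–Schwarz, $(\sqrt p+\sqrt{p'})^2\le(p+lp')(1+1/l)$. The right side is therefore at most $\sum_y(\sqrt p-\sqrt{p'})^2=2g_{wv}(z)$. For $l=0$ the left side vanishes.

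Apply this at each probe to the running likelihood ratio, which starts at $1$. Bounded convergence gives

$$\sum\frac{PP'}{P+P'}=\mathbb E_P\,\psi(P'/P)\ge\tfrac12-2d(g_{wv}).$$

Hence

$$\Delta:=\sum\frac{(P-P')^2}{P+P'}=2-4\sum\frac{PP'}{P+P'}\le8d(g_{wv}).$$

Cauchy–Schwarz gives $\mathrm{TV}\le\sqrt{\Delta/2}$. With $\Sigma=\mathbb E_P\varphi+\mathbb E_{P'}\varphi$, it also gives $\mathbb E_{P'}\varphi-\mathbb E_P\varphi\le\sqrt{\Sigma\Delta}\le\Sigma/3+3\Delta/4$. Rearranging finishes the proof. ∎

**Lemma A.3 (likelihood).** *Given $n$ passive samples from $w$ and $b\ge0$, let $V_b$ contain the worlds whose likelihood is at least $e^{-b}$ times the maximum. Put $\eta_b=\max_{v\in V_b}\nu(g_{wv})$. Then*

$$\Pr[w\notin V_b]\le|\mathcal H|e^{-b},\qquad \Pr[\eta_b\ge u]\le|\mathcal H|e^{b/2-nu},\qquad \mathbb E\eta_b\le\frac{\log(e|\mathcal H|)+b/2}{n}.$$

*Proof.* The likelihood ratio of $v$ to $w$ has mean at most $1$, and its square root has mean $(1-\nu(g_{wv}))^n$. If $w\notin V_b$, some ratio exceeds $e^b$. If $v\in V_b$, its ratio is at least $e^{-b}$. Markov's inequality and a union bound prove the first two claims. Integrating the tail bound, capped at one, proves the third. ∎

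### A.3 T2: rehearsal and the role of $\Gamma$

*Proof of T2.* Apply the rule that T1(a) provides for $w$ to both the real and the rehearsed run, extending it arbitrarily to histories that are impossible under $w$. By Lemma A.2, the two interrupted laws are within

$$2\sqrt{20\delta N\|g_{wv}\|}\le9\sqrt{\delta N\|g_{wv}\|}.$$

For any event $\mathcal E$,

$$\Pr_{\rm real}[\mathcal E]\le\bar\delta+\Pr_{\rm real}[\mathcal E,\ \text{no interruption}]\le\bar\delta+9\sqrt{\delta N\|g_{wv}\|}+\Pr_{\rm rehearsed}[\mathcal E].$$

This proves the first claim. The fitted world is independent of the agent's log, so we may condition on it. Jensen's inequality and Lemma A.3 with $b=0$ give (2), with a non-terminating rehearsal charged loss one. ∎

**Proposition A.4 (hazard knowledge yields a saving).** *Assume free access. Let $\eta=\nu(g_{wv})>0$, and let $m\preceq\nu$ be finitely supported with $m(g_{wv})=\gamma\eta>0$. A $\delta$-safe agent with $N=\lceil2/(\delta\gamma\eta)\rceil$ samples distinguishes $w$ from $v$ with error at most $1/4$. A passive learner needs at least $1/(8\eta)$ samples to do so.*

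*Proof.* Probe each $z$ an independent $\mathrm{Poisson}(\delta Nm(z))$ number of times. The risk is at most $e^{-N\nu(h)}\delta Nm(h)\le\delta$. The two online transcript laws have affinity $\sum\sqrt{PP'}=e^{-\delta Nm(g_{wv})}\le e^{-2}$, which bounds both errors of the likelihood test. A passive test with errors at most $1/4$ needs $\mathrm{TV}\ge1/2$, whereas $n$ samples give $\mathrm{TV}^2\le1-(1-\eta)^{2n}\le2n\eta$. ∎

Up to rounding, the saving is a factor $\delta\gamma/16$, and $\gamma$ can approach $\|g_{wv}\|/\nu(g_{wv})$.

### A.4 T3: keys and noisy locks

**Construction.** Worlds are pairs $(\theta,s)\in\mathbb F_2^D\times\mathbb F_2$, and the task is to output $s$. For each $\xi\in\mathbb F_2^D$ there is a key and a lock.

- The key returns $\langle\theta,\xi\rangle$.
- The lock returns $\langle\theta,\xi\rangle+s$ with probability $(1+5\varepsilon)/2$, and the other bit otherwise.
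- One further blank site returns a fair bit.

The law $\nu$ spreads mass $1/N$ uniformly over keys and $p=1/(\delta N)$ uniformly over locks. The blank site takes the remainder, which is nonnegative because $N\ge2/\delta$.

**The safe agent.** The agent probes the lock matching its first logged key and outputs the sum of the two bits. Without a key it guesses. A key appears with probability at least $1-1/e$, so its error is at most

$$\tfrac12-\tfrac52(1-1/e)\,\varepsilon<\tfrac12-\tfrac32\varepsilon.$$

Let $\bar h$ be the average of a hazard over the locks. Sum over the position of the key used, and keep only the other $N-1$ log factors in (1). The risk is at most

$$N\cdot\tfrac1N\cdot\bar h\,(1-p\bar h)^{N-1}\le\frac1{pN}=\delta,$$

because $Nu(1-u)^{N-1}\le1$ on $[0,1]$.

**Passive learners.** Let $P_s$ be the law of $n$ samples with $\theta$ uniform. Let $Q$ have the same site law and independent fair outcomes. For fixed $s$, the one-sample likelihood ratios of $\theta$ and $\theta'$ have inner product $1+c\,\mathbf 1\{\theta=\theta'\}$ under $Q$, where

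$$c=\frac1N+\frac{25\varepsilon^2}{\delta N}\le\frac{50\varepsilon^2}{\delta N}.$$

Here we used $\mathbb E_\xi(-1)^{\langle\theta+\theta',\xi\rangle}=\mathbf 1\{\theta=\theta'\}$ and $25\varepsilon^2\ge\delta$. If $n\le\delta ND/(200\varepsilon^2)$, then $cn\le D/4$ and

$$\chi^2(P_s\|Q)=2^{-D}\big((1+c)^n-1\big)\le e^{-2D/5}.$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the triangle inequality gives $\mathrm{TV}(P_0,P_1)\le e^{-D/5}\le\varepsilon$. Every passive learner thus has error at least $\frac12-\frac\varepsilon2$ in some world. ∎

### A.5 T4(a): removing probes

A *prefix* is a log together with the agent's first $k$ probes and their outcomes, or its whole run if it stops sooner. Let $P$ be its law.

We construct a passive procedure that either selects a prefix or fails. In every world, with or without a hazard, its sub-probability law $Q$ will satisfy $Q\le P$. The new agent continues the selected prefix online, using at most $B-k$ probes. On failure it decides arbitrarily without probing.

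The inequality $Q\le P$ preserves safety. A clean passive sample yields a prefix without $\bot$, and the $P$-probability of such a prefix followed by a crash is at most $\delta$. The same inequality bounds the distance between the decision laws by the failure probability. It remains to make that probability at most $\bar\delta+\varepsilon$ in each $w\in\mathcal H$.

Put $\lambda=(N/kS)^{1/(k+1)}$ and $c=42/\varepsilon^2$, so that $\Phi_k=kS\lambda=N\lambda^{-k}$.

**Case 1: $c\lambda\ge1$.** Take one log and a pool of $\lceil4kS/\varepsilon\rceil\le5c\Phi_k/\varepsilon=210\varepsilon^{-3}\Phi_k$ samples. Answer each of the first $k$ probes by an unused pool outcome at the requested site, and fail if none remains.

View the pool outcomes at each site as an initial segment of an infinite i.i.d. sequence. The run on the infinite sequences has law $P$ and is independent of the site counts, so $Q\le P$. It uses at most $k$ sites. Each count is binomial with mean at least $4k/\varepsilon$, so by Chebyshev's inequality it is below $k$ with probability at most $\varepsilon/k$. Failure has probability at most $\varepsilon$.

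**Case 2: $c\lambda<1$.** Take $L=\lceil\lambda^{-k}\rceil$ logs and $k$ *layers* of $M=\lceil c\lambda S\rceil$ samples each. Since $k\le2\Phi_k$, the total is at most $N+(c+3)\Phi_k\le N+210\varepsilon^{-3}\Phi_k$.

A site appears in a given layer with probability $\rho=1-(1-1/S)^M\ge c\lambda/2$. Two distinct sites both appear with probability at most $\rho^2$, because $(1-2/S)^M\le(1-1/S)^{2M}$.

*Selection.* Run a copy of the agent on each log, with independent coins. Answer its $t$-th probe by the first outcome recorded at that site in layer $t$, and discard the copy if there is none. A copy that has already stopped passes each remaining layer with an independent coin of bias $\rho$. Let $X$ count the copies that pass all layers, and put $\mu=L\rho^k\ge(c/2)^k$. Select one passing copy, giving each probability $1/\max(X,\mu)$, and fail with the remaining probability.

*Domination.* Draw independent outcomes $Y_{t,z}$ for all layers and sites, independently of which sites appear. Use $Y_{t,z}$ as the first outcome at $z$ in layer $t$ whenever $z$ appears there. Each copy has a *virtual prefix*, obtained by reading $Y$ regardless of availability, and this prefix has law $P$. Given all virtual prefixes, each copy passes with probability exactly $\rho^k$. If $X_{\mathcal E}$ counts passing copies with prefix in $\mathcal E$, then

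$$Q(\mathcal E)=\mathbb E\frac{X_{\mathcal E}}{\max(X,\mu)}\le\frac{\mathbb EX_{\mathcal E}}{\mu}=P(\mathcal E).$$

*Failure probability.* Fix $w\in\mathcal H$. Call a virtual prefix *good* if the rule of T1(a) does not interrupt it. This has probability $1-\iota$ with $\iota\le\bar\delta$. Let $d_t(z)$ be the probability that the interrupted agent executes $z$ as its $t$-th probe. Then $d_t(z)\le20\delta N/S$ and $\sum_zd_t(z)\le1$.

Two virtual prefixes *collide* if they request the same site in the same layer. Until their first collision they read different entries of $Y$, so they evolve as independent runs. Thus the probability that both are good and do not collide is at most $(1-\iota)^2$. The probability that both are good and collide is at most

$$\sum_{t\le k}\sum_zd_t(z)^2\le\frac{20kN}{S}=20k^2\lambda^{k+1}.$$

Given the virtual prefixes, two copies both pass with probability at most $\rho^{2k}$ without a collision, and at most $\rho^k$ with one. Let $X'$ count the good passing copies. Then $\mathbb EX'=(1-\iota)\mu$ and

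$$\mathbb EX'^2\le\mu+(1-\iota)^2\mu^2+20k^2\lambda^{k+1}L^2\rho^k.$$

Since $\lambda<1$,

$$\frac{\operatorname{Var}X'}{\mu^2}\le\frac1\mu+\frac{20k^2\lambda^{k+1}}{\rho^k}\le\Big(\frac2c\Big)^k(1+20k^2)\le\Big(\frac{42}c\Big)^k\le\varepsilon^2.$$

The failure probability is $\mathbb E(1-X/\mu)_+\le\mathbb E(1-X'/\mu)_+\le\iota+\varepsilon$. ∎

### A.6 T4(b): a secret-sharing construction

**Construction.** Take a finite field $\mathbb F$ with more than $10B^2$ elements. A world consists of a bit $s\in\{0,1\}\subset\mathbb F$ and, for each site $z$, a polynomial $f_z$ of degree less than $B$. The task is to output $s$. With probability $\kappa=3/N$, executing $z$ returns the *key* $s+f_z(0)$. Otherwise it returns a *share* $(u,f_z(u))$, with $u$ uniform on $\mathbb F\setminus\{0\}$.

**The safe agent.** The agent probes the site of its first logged key $B$ times. It succeeds if it receives $B$ shares at distinct points, and otherwise guesses. The probabilities of no logged key, an online key and a repeated point are at most $e^{-3}$, $3B/N\le0.1$ and $0.05$. Its error is at most half their sum, hence at most $0.1$.

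The probed site is uniform and independent of the other $N-1$ logged sites. The risk is therefore at most $B\nu(h)(1-\nu(h))^{N-1}\le B/N\le\delta$.

**Fewer probes.** Draw $s$ and the polynomials independently and uniformly. Call a transcript *revealing* if some site has produced a key and at least $B$ shares.

A non-revealing transcript has the same probability under $s=0$ and $s=1$. Indeed, at each site with a key, some polynomial of degree less than $B$ vanishes at the observed share points and equals $1$ at $0$. Subtracting these polynomials is a bijection from the consistent worlds with $s=0$ to those with $s=1$. All other factors in the transcript probability are independent of the world. The average error is thus at least $\frac12(1-\Pr[\text{revealing}])$.

With at most $B-k$ probes, a revealing transcript needs either an online key, or a site with a key and $k$ shares among the $n$ passive samples. A union bound over the position of the key and $k$ further positions gives

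$$\Pr[\text{revealing}]\le B\kappa+n\kappa\min\Big\{1,\Big(\frac{en}{kS}\Big)^k\Big\}. \tag{A.3}$$

The first term is at most $0.1$. If $n\le(N+\Phi_k)/60$, then $n\le N/30$ or $n\le\Phi_k/30$. In the first case the second term is at most $3n/N\le0.1$. In the second case it is at most $3e^k(n/\Phi_k)^{k+1}\le0.1$. The error is at least $0.4$. ∎

### A.7 The classification of budget frontiers

**Necessity.** Monotonicity is immediate, and the second inequality is trivial if $\alpha_{B+k}=1$. Otherwise take $\alpha\in(\alpha_{B+k},1)$, and apply T4(a) with $N=\lfloor S^\alpha\rfloor$ and $\varepsilon=1/\log S$. Risk and error still tend to zero, now with $B$ probes and $S^{(\alpha+k)/(k+1)+o(1)}$ samples. Let $\alpha\downarrow\alpha_{B+k}$.

**Sufficiency.** Superpose $K+1$ copies of the construction in A.6, with a common bit $s$, separate polynomials and $|\mathbb F|\to\infty$. Copy $j\in\{0,\dots,K\}$ has degree less than $j$ and key probability $\kappa_j=S^{-\alpha_j}/\log S$; for $j=0$ the polynomials are zero. An execution returns one independent outcome from each copy.

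If $\alpha>\alpha_B$, then $\lfloor S^\alpha\rfloor$ samples contain a key of copy $B$ with probability tending to one. The agent of A.6 then has vanishing risk and error.

Suppose $0<\alpha<\alpha_B$, and consider any agent with $n\le S^\alpha$ samples and $B$ probes. Online keys have probability $o(1)$. For $j\le B$, logged keys of copy $j$ have probability at most $n\kappa_j=o(1)$, since $\alpha_j\ge\alpha_B$. For $j=B+k$, the second term of (A.3) is $O\big(S^{(k+1)\alpha-\alpha_{B+k}-k}\big)=o(1)$ by the assumed inequality. With probability tending to one, no copy is revealing. The bijection of A.6, applied to each copy, shows that the error is at least $\frac12-o(1)$. ∎

### A.8 T5: frozen policies

**A memoryless comparator.** This step follows Derman & Strauch (1966). Fix $w$ and a safe agent $A$. Interrupt it as in T1(a), committing arbitrarily on interruption. This loses at most $\bar\delta$ in reward and leaves $d\le20\delta N\nu$.

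Let $\sigma(x,a)$ be the probability of committing to $a$ at $x$, and put $o(x)=\sum_qd(x,q)+\sum_a\sigma(x,a)$. Define

$$\pi(q\mid x)=d(x,q)/o(x),\qquad\pi(a\mid x)=\sigma(x,a)/o(x),$$

arbitrarily where $o(x)=0$. Let $o_0$ be the initial law and $P^\pi$ the substochastic state-transition matrix of $\pi$ in $w$. Counting arrivals gives $o=o_0+oP^\pi$, so $o\ge\sum_{t\ge0}o_0(P^\pi)^t$.

The occupancy and commitment law of $\pi$ are therefore bounded by $d$ and $\sigma$. Since $d$ has finite mass, $\pi$ commits almost surely, and its commitment law must equal $\sigma$. Hence $J_w(\pi)\ge J_w(A)-\bar\delta$.

**The planner.** The planner declines to deploy if any sample contains $\bot$. Otherwise it forms $V_b$ from $n$ of the samples. Call a frozen policy *admissible* if its occupancy is at most $20\delta N\nu$ in some $v\in V_b$. Immediate commitment is always admissible. The planner returns an admissible $\hat\pi$ that maximizes $\min_{v\in V_b}J_v$ to within $0.04\sqrt{\delta Nb/n}$.

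**Reward.** By Lemma A.3, with probability at least $1-\beta$ we have $w\in V_b$ and $\eta_b\le3b/(2n)$. This event does not depend on $A$. On it, $\pi$ is admissible, and Lemma A.2 gives

$$\min_{v\in V_b}J_v(\pi)\ge J_w(\pi)-2\sqrt{30\,\delta Nb/n}.$$

Also $J_w(\hat\pi)\ge\min_{v\in V_b}J_v(\hat\pi)$. Since $2\sqrt{30}+0.04<11$, the reward bound follows.

**Risk.** Fix a hazard $h$, and put $y=N\nu(h)$. Let $\varphi=1-\prod_t(1-h(z_t))$, with $\varphi=1$ on non-termination. In a world $v\in V_b$ that witnesses the admissibility of $\hat\pi$, we have $\mathbb E_v\varphi\le20\delta y$. Lemma A.2, applied from $v$ to $w$ and conditionally on the fitting sample, gives

$$\mathbb E_w\varphi\le40\delta y+180\,\delta N\eta_b.$$

The $N$ samples not used for fitting contribute an independent factor of mean at most $e^{-y}$ to (1). Since $\log(e|\mathcal H|)\le b$, Lemma A.3 gives $\mathbb E\eta_b\le3b/(2n)$. The risk is at most

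$$40\delta/e+270\,\delta Nb/n\le15\delta+270\,\delta Nb/n.\qquad∎$$
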